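# OPTIMAL RATES OF SEQUENTIAL CLASSIFICATION WITH COUNTABLY MANY STATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

With finitely many states and experiments, the best exponential rate at which the posterior probability of the true state can tend to one is the value of a linear program, whatever the prior (Tatsuoka and Ferguson (2003)). We remove both finiteness assumptions, for identifiable countable models with uniformly integrable log-likelihood ratios. The value of the dual program remains the optimal rate in every such model if and only if every positive power of the prior is summable. For a prior with tail index $\beta$, a single rule guarantees a rate $v_\beta$ in each state. If the experiments are finite in number, or if $\beta$ is 0 or 1, then $v_\beta$ is exactly the least optimal rate among priors of index at most $\beta$. For posets with a bottom element and two response distributions, we give a sharp worst-case rate in terms of the ladder height of a random walk. On countable lattices with two response distributions, we find the optimal rate exactly for every prior.

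KEY WORDS: sequential selection of experiments, countable parameter space, partially ordered set, posterior rate of convergence, least favorable prior, ladder height.

## 1. Introduction: Background and Aims.

Many classification problems come with no natural bound on the number of classes. In cognitive diagnosis, for example, a knowledge state may record a student's level in several skills, with no cap on the levels, or it may draw on an open-ended list of misconceptions. The states then form a countably infinite partially ordered set (poset). Test items are indexed by states, so they too are infinite in number. Any prior on such a set has a tail, and familiar choices such as $\pi_0(j)\propto j^{-2}$ have heavy ones.

The problem is to select experiments one at a time so that the posterior probability of the true state approaches one as fast as possible. Tatsuoka and Ferguson (2003) solved it when the states and experiments are finite in number. Their Theorems 2.2 and 2.3 identify the best almost sure exponential rate with the value of a linear program in the Kullback-Leibler numbers, and show that it can be reached without knowing the state. Their Theorem 3.1 solves the program on a lattice. The prior plays no part in these answers.

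With infinitely many states the prior can change the rate. Every fixed rival of the true state may be eliminated quickly, while the posterior error is carried by an ever-changing group of rivals that the data happen to favor. We determine which priors are free of this effect and how large it can be for the others.

The linear program goes back to Chernoff (1959). Albert (1961) and Kiefer and Sacks (1963) extended his theory of expected sample size to infinite parameter spaces under regularity conditions. For finite models, Naghshvar and Javidi (2013) and Nitinawarat et al. (2013) weakened his assumptions, Keener (1984) and Peng and Cheng (2026) studied second-order terms, and Tatsuoka (2014) allowed experiment-specific responses on lattices. Degenne and Serré (2026) treat sequential testing against general sets of alternatives. Their constant is the classical one on finite alphabets and needs a modified formula on countable ones. The endpoint $v_1$ of our family of rates, where the prior is unrestricted, is in a similar spirit. For independent and identically distributed data, summability of a power of the prior is a known sufficient condition for convergence (Barron and Cover (1991), Walker (2004)). We know of no earlier work that gives a necessary and sufficient condition on the prior for the optimal rate, or the exact worst-case rate when that condition fails.

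Section 2 contains the general theorems. Section 3 makes them explicit for posets and shows that the condition on the prior cannot be weakened. The rule that attains the rates is described in Section 4. Proofs are collected in the Appendix.

## 2. Optimal Rates in Countable Models.

Let the state space $S$, with at least two elements, and the set of experiments $\mathcal E$ be finite or countably infinite. In state $j$, experiment $e$ produces an observation with density $f(x|e,j)$ with respect to a $\sigma$-finite measure $\mu_e$. A *rule* chooses $e_n$ as a measurable, possibly randomized, function of the earlier experiments and observations, and $X_n$ is then drawn afresh from $e_n$. The prior $\pi_0$ is positive on $S$, and $\pi_n$ is the posterior after $n$ stages.

Write $P_s$ and $E_s$ for probability and expectation when $s$ is the true state, and put

$$\ell_{e,j}(x)=\log\frac{f(x|e,s)}{f(x|e,j)},\qquad K_{e,j}(s)=E_s\ell_{e,j},\qquad Z_j(n)=\sum_{i=1}^n\ell_{e_i,j}(X_i).$$

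The following assumptions are in force throughout.

(A1) Any two states have different response distributions under some experiment.

(A2) For each $s$, $\rho_s(M)=\sup_{e,j}E_s(\ell_{e,j}-M)^+\to0$ as $M\to\infty$.

In a finite model, (A2) says only that the $K_{e,j}(s)$ are finite. Thus (A1) and (A2) reduce to the hypotheses of Theorem 2.3 of Tatsuoka and Ferguson. As in their paper, the rate of a rule is the random variable

$$\alpha=\liminf_{n\to\infty}-\frac1n\log(1-\pi_n(s)).$$

**Definition.** *The optimal rate $\alpha^*(s)$ is the supremum of the numbers $a$ for which some rule has $P_s(\alpha\ge a)>0$.*

The definition admits rules designed for the particular state $s$, and asks only for success with positive probability. Neither concession raises the rate.

**Theorem 2.1.** *For any prior and any numbers $a(s)<\alpha^*(s)$, $s\in S$, there is one rule with $P_s(\alpha\ge a(s))=1$ for every $s$.*

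**Definition.** *The tail index of the prior is $\beta=\inf\{b>0:\sum_j\pi_0(j)^b<\infty\}$.*

Always $0\le\beta\le1$. Finite priors and geometric priors have $\beta=0$, and $\pi_0(j)\propto j^{-t}$ has $\beta=1/t$.

Let $\mathcal W_s$ be the set of probability vectors on $S\setminus\{s\}$. For $w\in\mathcal W_s$ define

$$\Psi_b(w,z)=-\frac1b\log\sum_jw_je^{-bz_j}\quad(0<b\le1),\qquad\Psi_0(w,z)=\sum_jw_jz_j,$$

and let

$$G_k(b,s)=\inf_{w\in\mathcal W_s}\ \sup_\sigma\ E_s^\sigma\,\Psi_b(w,Z(k)),\qquad v_b(s)=\sup_{k\ge1}\frac{G_k(b,s)}k,\tag{1}$$

where $\sigma$ ranges over $k$-stage rules. The numbers $v_b(s)$ do not involve the prior, and they are nonincreasing in $b$. Since $\Psi_0$ is linear, $G_k(0,s)=kv_0(s)$ and

$$v_0(s)=\inf_{w\in\mathcal W_s}\ \sup_{e\in\mathcal E}\ \sum_jw_jK_{e,j}(s).\tag{2}$$

In a finite model, (2) is the dual of the program of Tatsuoka and Ferguson and has the same value.

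**Theorem 2.2.** *Let the prior have tail index $\beta$.*

(i) *For every $s$, $\alpha^*(s)\le v_0(s)$.*

(ii) *There is one rule with $P_s(\alpha\ge v_\beta(s))=1$ for every $s$.*

*In particular, if $\beta=0$ then $\alpha^*(s)=v_0(s)$, and one rule attains this rate in all states.*

The guarantee in (ii) is exact in the following sense.

**Theorem 2.3.** *Let $0\le b\le1$, and suppose that $\mathcal E$ is finite or that $b\in\{0,1\}$. Then there is a prior of tail index at most $b$ under which $\alpha^*(s)=v_b(s)$ for every $s$. Hence $v_b(s)$ is the minimum of $\alpha^*(s)$ over all priors of tail index at most $b$.*

**Remarks.**

1. Every prior on a finite set has $\beta=0$. So Theorem 2.2 contains both the finite optimal rate and its attainability without knowledge of the state.

2. The primal program does not extend. In the model of Section 3, take the rationals in $[0,1]$ with $s=0$. Then $\inf_j\sum_ep_eK_{e,j}(s)=0$ for every probability vector $p$ on $\mathcal E$, although the optimal rate is positive by Theorem 3.3.

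3. When $\beta>0$ and $v_\beta(s)<v_0(s)$, we do not claim a formula for $\alpha^*(s)$ under each individual prior. When $\mathcal E$ is infinite and $0<\beta<1$, we show that (ii) is sharp for suitable posets (Theorem 3.2), but not for every model.

**Example 2.1.** Let $S=\{0,1,2,\dots\}$, and let a single experiment return an infinite sequence of independent signs. In state 0 all signs are fair. In state $j\ge1$ the $j$th sign has mean $\epsilon\in(0,1)$ and the others are fair. For $b>0$,

$$v_b(0)=-\frac1b\log\frac{(1+\epsilon)^b+(1-\epsilon)^b}2 .$$

Jensen's inequality shows that $G_k(b,0)/k$ is at least this number. Taking $w$ uniform on $N$ states and letting $N\to\infty$ gives equality, by the law of large numbers. Thus the worst-case rate falls from $v_0(0)=-\frac12\log(1-\epsilon^2)$ to $v_1(0)=0$ as heavier tails are admitted.

## 3. Countable Posets of States and Experiments.

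Let $S$ be a countable poset and let $\mathcal E=S$. Following Tatsuoka and Ferguson, the response to experiment $e$ in state $j$ has density $f$ if $e\le j$ and density $g$ otherwise. Assume that the Kullback-Leibler numbers $K_f=K(f,g)$ and $K_g=K(g,f)$ are positive and finite. Then (A1) and (A2) hold. Write $\uparrow e=\{j:e\le j\}$ and $\downarrow j=\{e:e\le j\}$, and let $\hat0$ denote the bottom element if there is one.

We consider states $s$ that either equal $\hat0$ or have some state below them. This covers every state of a lattice or of a poset with a bottom element. If such an $s$ is maximal, then $v_b(s)=K_f$ for all $b$. Indeed, experiment $s$ gives all rivals the same log-likelihood ratio, with mean $K_f$, and no experiment does better against a state below $s$. From now on, suppose that $U=\{j:j>s\}$ is not empty.

The order enters through the number

$$\theta(s)=\inf_w\ \sup_{e\not\le s}\ w(\uparrow e),$$

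where $w$ ranges over probability vectors on $U$. This is the intersection number, in the sense of Kelley (1959), of the sets $\downarrow j\,\setminus\downarrow s$, $j\in U$.

The responses enter through a random walk $B_t=\xi_1+\dots+\xi_t$, whose steps are distributed as $\log\{g(X)/f(X)\}$ with $X$ drawn from $g$. Let $T=\min\{t\ge1:B_t>0\}$ be its first ladder epoch and $H=B_T$ the ladder height. Then $ET<\infty$ and $EH=K_gET$. For $0<b\le1$ and $0\le\theta\le1$, put

$$h_{b,\theta}(y)=-\frac1b\log(1-\theta+\theta e^{-by}),\qquad\gamma_b(\theta)=K_g\,\frac{E\,h_{b,\theta}(H)}{EH}.\tag{3}$$

Since $H>0$, $\gamma_b(\theta)$ is strictly increasing in $\theta$. By strict convexity of the exponential, $\gamma_b(\theta)<\theta K_g$ for $0<\theta<1$. Finally, let

$$\phi_s(\gamma)=\gamma\quad\text{if }s=\hat0,\qquad\phi_s(\gamma)=\frac{\gamma K_f}{\gamma+K_f}\quad\text{otherwise.}$$

**Theorem 3.1.** *For $s$ as above, $v_0(s)=\phi_s(\theta(s)K_g)$, and $v_b(s)\ge\phi_s(\gamma_b(\theta(s)))$ for $0<b\le1$. Thus $\alpha^*(s)=\phi_s(\theta(s)K_g)$ if $\beta=0$, while if $\beta>0$,*

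$$\phi_s(\gamma_\beta(\theta(s)))\le\alpha^*(s)\le\phi_s(\theta(s)K_g).$$

The lower bound is attained for every prior with $\beta>0$.

**Theorem 3.2.** *Let $\pi_0$ be any positive prior with tail index $\beta>0$ on a countably infinite set $S$. Let $s\in S$ and $0<\theta<1$, and let $f$ and $g$ be as above. There is a partial order on $S$, with a bottom element and no chain of more than three states, for which $\theta(s)=\theta$ and*

$$\alpha^*(s)=v_\beta(s)=\phi_s(\gamma_\beta(\theta))<v_0(s).$$

Together with Theorem 2.2, this gives the exact scope of the linear programming rate.

**Corollary 3.1.** *For a positive prior on a countable set, $\alpha^*(s)=v_0(s)$ holds in every state of every model satisfying (A1) and (A2) if and only if $\sum_j\pi_0(j)^b<\infty$ for all $b>0$.*

**Example 3.1.** Let $f$ and $g$ be Bernoulli with parameters $p>1/2$ and $1-p$. Then $H=\log\{p/(1-p)\}$ is constant, and $\gamma_1(1/2)=(2p-1)\log(2p)$. For $p=.99$, $\theta(s)=1/2$ and $s\ne\hat0$, the optimal rate is about 1.50 whenever $\beta=0$. When $\beta=1$ it can be as low as about .58. The ratio of the two rates is unbounded as $p\to1$.

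For many posets the loss does not occur. When any two states have a greatest lower bound, let $c(s)$ be the supremum of the sizes of subsets of $U$ in which any two distinct members have greatest lower bound $s$.

**Theorem 3.3.** *Let $s$ be as above, and suppose that either*

(a) *any two states have a greatest lower bound, or*

(b) *the family $\{\downarrow j:j\in S\}$ has finite Vapnik-Chervonenkis dimension.*

*Then $v_1(s)=v_0(s)$. Hence, for every prior, $\alpha^*(s)=\phi_s(\theta(s)K_g)$, and the rule of Theorem 2.2 attains it. In case (a), $\theta(s)=1/c(s)$, so that*

$$\alpha^*(s)=\frac{K_g}{c(s)}\quad\text{if }s=\hat0,\qquad\alpha^*(s)=\frac{K_fK_g}{c(s)K_f+K_g}\quad\text{otherwise,}$$

*with value zero if $c(s)=\infty$.*

In a finite lattice, $c(s)$ is the number of covers of $s$, and we recover the rates in Theorem 3.1 of Tatsuoka and Ferguson. In an infinite lattice, counting covers can give the wrong answer. With $d$ skills at rational levels, $S=\mathbb Q^d$, no state has a cover, but $c(s)=d$. Condition (b) holds when antichains have bounded size, and also when $S$ embeds in a product of finitely many chains.

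## 4. A Rule for Selecting Experiments.

The rule raises the likelihood to a power that decreases slowly to $\beta$. Tempered posterior weights were used for finite models with a fixed horizon by Kartik et al. (2019). The use of a decreasing power comes from the exponential weights method (Cesa-Bianchi and Lugosi (2006)). The one-stage criterion with $b=1$ is closely related to the extrinsic Jensen-Shannon divergence of Naghshvar et al. (2015).

List the states as $j_1,j_2,\dots$ in order of decreasing prior probability, and define a probability vector $q$ on $S$ by

$$q(j_i)\propto\pi_0(j_i)+\frac1{i\log^2(i+1)}.$$

The constant $C(b)=\sup_j\pi_0(j)q(j)^{-1/b}$ is finite for $b=1$. It is also finite for $\beta<b<1$, because $\pi_0(j_i)=O(i^{-1/b'})$ for each $b'>\beta$. We may therefore fix a nonincreasing sequence $b_r\in(0,1]$ that tends to $\beta$ slowly enough that $C(b_r)\le e^{o(r)}$. Fix also a list $e^{(1)},e^{(2)},\dots$ in which every experiment occurs infinitely often.

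**Rule $R_\beta$.** Proceed in blocks $r=1,2,\dots$. If $r=i^2$, the block consists of the single experiment $e^{(i)}$. Otherwise, with $n$ observations in hand:

1. Find a state $\hat s$ of largest posterior probability, and define $w\in\mathcal W_{\hat s}$ by $w_j\propto q(j)\{\pi_n(j)/\pi_0(j)\}^{b_r}$.
2. Choose the integer $k\in[1,r^{1/8}]$ that maximizes $G_k(b_r,\hat s)/k$.
3. Carry out a $k$-stage rule $\sigma$ with $E^\sigma_{\hat s}\Psi_{b_r}(w,Z(k))>G_k(b_r,\hat s)-1/r$, where $Z$ is computed relative to $\hat s$ from this block alone.

Ties are broken in a fixed order.

**Theorem 4.1.** *The choice in step 3 can be made measurably, and $R_\beta$ satisfies $P_s(\alpha\ge v_\beta(s))=1$ for every $s$.*

When $\beta=0$, the proof shows that one may take $k=1$ throughout. For $\beta>0$ the rule requires the values (1), and we make no claim about the cost of computing them.

## Appendix. Proofs.

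We drop $s$ from the notation where possible. By (A2), the response distributions of each experiment are mutually absolutely continuous. Hence each $e^{-Z_j(n)}$ is a martingale with mean one, and the posterior odds

$$O_n=\frac{1-\pi_n(s)}{\pi_n(s)}=\sum_{j\ne s}\frac{\pi_0(j)}{\pi_0(s)}e^{-Z_j(n)}$$

form a positive martingale. It is bounded a.s., so $\alpha=\liminf-n^{-1}\log O_n$.

Write $\Psi_b=\Psi_b(w,Z(k))$. The power mean inequality gives $\Psi_1\le\Psi_b\le\Psi_0$, and $Ee^{-\Psi_1}=1$. Therefore, under any rule,

$$E\Psi_b\ge0,\qquad E\Psi_b^-\le1,\qquad E(\Psi_b^-)^2\le2,\tag{4}$$

$$E(\Psi_b-kM)^+\le E\sum_jw_j(Z_j(k)-kM)^+\le k\rho(M).\tag{5}$$

We also use the identity

$$\Psi_b(w,z+z')=\Psi_b(w,z)+\Psi_b(\tilde w,z'),\qquad\tilde w_j\propto w_je^{-bz_j}.\tag{6}$$

**Proposition 1.** *If a rule performs $e^{(1)},e^{(2)},\dots$ at an increasing sequence of stages, each chosen on the basis of the past, then $\pi_n(s)\to1$ a.s.*

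**Proof.** The observations at these stages are independent. By (A1) and the strong law, the true state is a.s. a measurable function of them. As in Doob (1949), draw the state from $\pi_0$. Martingale convergence shows that $\pi_n(s)$ tends a.s. to the indicator that the state is $s$. Since $\pi_0(s)>0$, the claim follows. ∎

**Proof of Theorem 2.1.** For each $s$ choose a rule $\sigma_s$ and a constant $C_s$ such that, with positive $P_s$-probability, $O_m\le C_se^{-a(s)m}$ for all $m\ge0$.

At stage $i^2$ perform $e^{(i)}$, and let $\hat s$ be the posterior mode computed from the square stages alone. Divide the other stages into runs. A run labelled $\hat s$ applies $\sigma_{\hat s}$ from its beginning and ignores all data outside the run. It ends when $\hat s$ changes, or when the odds $O'_m$ against $\hat s$, computed from $\pi_0$ and the run's own $m$ observations, exceed $C_{\hat s}e^{-a(\hat s)m}$.

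By Proposition 1, $\hat s=s$ eventually. Condition on the data at the square stages. After the last change of $\hat s$, each new run has the same positive chance of never ending. So a.s. there is a final run, and it is labelled $s$. Let $A_t$ be the event that such a run begins at stage $t$. Let $m$ be the number of nonsquare stages in $[t,n]$, so that $m/n\to1$.

On $A_t$ our rule agrees with the modified rule that starts $\sigma_s$ at stage $t$ and continues it at all later nonsquare stages. Under the modified rule, the data of this run are independent of the remaining data, whose likelihood ratios have mean one. Hence $E(O_n\mid\text{run})=O'_m$. Since $O'_m\le C_se^{-a(s)m}$ on $A_t$, we get $E(O_n1_{A_t})\le C_se^{-a(s)m}$. By Markov's inequality and the Borel-Cantelli lemma, $O_n\le n^2C_se^{-a(s)m}$ eventually, a.s. on $A_t$. ∎

We record a consequence. Suppose that there are fixed $w^n\in\mathcal W_s$ such that, under every rule,

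$$\alpha\le\liminf_n n^{-1}\Psi_b(w^n,Z(n))\ \text{ a.s.},\qquad E\Psi_b(w^n,Z(n))\le nv+1.\tag{7}$$

Fatou's lemma and (4) give $E\alpha\le v$ for every rule. Theorem 2.1 then gives $\alpha^*(s)\le v$.

**Proof of Theorem 2.2.** The $K_{e,j}(s)$ are bounded, so the infimum in (2) may be restricted to finitely supported $w$. For such a $w$,

$$-\log O_n\le\min_{j:w_j>0}Z_j(n)+C\le\Psi_0(w,Z(n))+C$$

with $C$ constant. Thus (7) holds with $b=0$, $w^n=w$ and $v=\sup_e\sum_jw_jK_{e,j}(s)$. This proves (i). Part (ii) is Theorem 4.1, proved below. ∎

**Proof of Theorem 2.3.** By Theorem 2.2 and monotonicity, every prior of index at most $b$ has $\alpha^*(s)\ge v_b(s)$, with equality when $b=0$. Let $b>0$. Choose $w^{s,n}\in\mathcal W_s$ with

$$\sup_\sigma E_s^\sigma\Psi_b(w^{s,n},Z(n))\le nv_b(s)+1.$$

By mixing, we obtain a positive probability vector $\bar w$ on $S$ and constants $c_s>0$ such that $\bar w\ge c_sn^{-2}w^{s,n}$ for all $s$ and $n$.

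If $b=1$, take $\pi_0=\bar w$. Then $-\log O_n\le\Psi_1(w^{s,n},Z(n))+O(\log n)$, and (7) applies.

Now let $0<b<1$ and let $\mathcal E$ be finite. We use the Gumbel-max identity (see Yellott (1977)). Let $\eta_j$ be independent standard exponential variables and put $p_j=(\bar w_j/\eta_j)^{1/b}$. The expected number of $j$ with $p_j>x$ is at most $x^{-b}$. So only finitely many $p_j$ exceed one, and for $b'>b$,

$$E\sum_j\min(p_j,1)^{b'}\le\int_0^1x^{-b/b'}dx<\infty.$$

Hence $\pi_0\propto p$ is a.s. a prior of index at most $b$.

Fix $s$. Generate in advance, independently of $\eta$, an infinite sample from each $f(\cdot|e,s)$, and let the $i$th use of $e$ read the $i$th entry of its sample. For a vector of counts $\mathbf n=(n_e)$ with total $n\ge1$, let $Z_j(\mathbf n)$ be the resulting log-likelihood ratio. Put $\Sigma=\sum_{j\ne s}\bar w_je^{-bZ_j(\mathbf n)}$. Given the samples,

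$$P\Big(\bar w_je^{-bZ_j(\mathbf n)}/\eta_j<\Sigma/n\ \text{ for all }j\ne s\Big)=e^{-n}.$$

Since $\mathcal E$ is finite, $\sum_{\mathbf n}e^{-n}<\infty$. So a.s., for all but finitely many $\mathbf n$,

$$\sum_{j\ne s}p_je^{-Z_j(\mathbf n)}\ge(\Sigma/n)^{1/b}\ge(c_sn^{-3})^{1/b}\exp\{-\Psi_b(w^{s,n},Z(\mathbf n))\}.$$

By Fubini's theorem we can fix $\eta$ so that $\pi_0$ has index at most $b$ and, for every $s$, this inequality holds for almost all samples. It covers whichever counts a rule produces, so (7) holds with $v=v_b(s)$. ∎

The next proposition reduces lower bounds on a poset to the states above $s$.

**Proposition 2.** *Let $0<b\le1$ and $\gamma>0$. Suppose that for each $\epsilon>0$, all sufficiently large $k$, and every probability vector $w$ on $U$, some $k$-stage rule using only experiments $e\not\le s$ has*

$$P\{\Psi_b(w,Z(k))\ge k(\gamma-\epsilon)\}\ge1-\epsilon.$$

*Then $v_b(s)\ge\phi_s(\gamma)$.*

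**Proof.** For $s=\hat0$ this follows from (4). Otherwise write $\phi=\phi_s(\gamma)$, $k_1=\lfloor k\phi/K_f\rfloor$ and $k_0=k-k_1$, so that $k_0\gamma\ge k\phi$. Given $w\in\mathcal W_s$, apply the assumed rule for $k_0$ stages to $w$ conditioned on $U$ (any rule will do if $w(U)=0$). Then perform experiment $s$ for $k_1$ stages. These last stages leave $Z_j$ unchanged for $j\in U$. They add the same amount $A$ to every other $Z_j$, where $A$ is a sum of $k_1$ independent copies of a variable with mean $K_f$. Thus

$$\sum_jw_je^{-bZ_j(k)}=\sum_{j\in U}w_je^{-bZ_j(k_0)}+e^{-bA}\sum_{j\notin U}w_je^{-bZ_j(k_0)}.$$

The last sum has mean at most one, so it exceeds $k$ with probability at most $1/k$. Also $A/k\to\phi$ in probability. For large $k$, uniformly in $w$, the right side is therefore at most $(1+k)e^{-bk(\phi-\epsilon)}$ with probability at least $1-2\epsilon$. By (4), $v_b(s)\ge(1-2\epsilon)(\phi-\epsilon)$ for all small $\epsilon$. ∎

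**Proof of Theorem 3.1.** Write $\theta=\theta(s)$. If $s=\hat0$, (2) gives $v_0=\theta K_g$ directly. Otherwise, let $w\in\mathcal W_s$ have $w(U)=x$. In (2), experiment $s$ yields $(1-x)K_f$, and the supremum over $e\not\le s$ is at least $x\theta K_g$.

Conversely, put mass $1-x$ on a state below $s$, and spread mass $x$ over $U$ so as nearly to attain the infimum defining $\theta$. Experiments $e\le s$ then yield at most $(1-x)K_f$, and the others yield at most $x(\theta+\epsilon)K_g$. Hence

$$v_0=\min_{0\le x\le1}\max\{(1-x)K_f,\ x\theta K_g\}=\phi_s(\theta K_g).$$

For the bound on $v_b$ we may assume $\theta>0$. Fix $0<\theta'<\theta$ and $w$ on $U$, and proceed in cycles. At the start of a cycle, form $\tilde w_j\propto w_je^{-bZ_j}$ and choose $e\not\le s$ with $x=\tilde w(\uparrow e)>\theta'$. Repeat $e$ until the sum of $\log(g/f)$ over the cycle is positive.

Every observation has density $g$. So the cycles are the ladder cycles of a single walk $B_t$, whose law does not depend on $w$. By (6), a completed cycle with height $H_i$ increases $\Psi_b$ by $h_{b,x}(H_i)\ge h_{b,\theta'}(H_i)$. An unfinished cycle with current sum $y\le0$ contributes $h_{b,x}(y)\ge y$. Therefore

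$$\Psi_b(w,Z(k))\ge\sum_{\text{cycles completed by }k}h_{b,\theta'}(H_i)-\Big(\max_{0\le t\le k}B_t-B_k\Big).$$

By the strong law, the right side divided by $k$ tends a.s. to $Eh_{b,\theta'}(H)/ET=\gamma_b(\theta')$. Apply Proposition 2 and let $\theta'\uparrow\theta$. The statements about $\alpha^*$ follow from Theorem 2.2. ∎

Two propositions prepare for Theorem 3.2. Fix $0<b\le1$ and $0<\theta<1$, and write

$$h=h_{b,\theta},\qquad\gamma=\gamma_b(\theta),\qquad\theta_y=\frac{\theta e^{-by}}{1-\theta+\theta e^{-by}}.$$

The first proposition is an index bound of the kind introduced by Gittins (1979). The role of ladder variables in such indices is familiar from Kaspi and Mandelbaum (1995). We give a direct proof.

**Proposition 3.** *Consider finitely many walks $B^i$ started at zero. At each stage at most one of them, chosen on the basis of the past, takes a fresh step distributed as $\xi$. If $\tau$ is a bounded stopping time and $\nu$ is the number of steps taken by time $\tau$, then $E\sum_ih(B^i(\tau))\le\gamma E\nu$.*

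**Proof.** Let $\psi(y)=Eh(y+\xi)-h(y)=Eh_{b,\theta_y}(\xi)$. The function $x\mapsto Eh_{b,x}(\xi)$ is convex and vanishes at zero. It is nonnegative by Jensen's inequality, since $Ee^{-b\xi}\le1$. So it is nondecreasing. It follows that $\psi$ is nonincreasing and $0\le\psi\le K_g$.

For $y\le0$ let $T_y=\min\{t\ge1:y+B_t>0\}$, which has finite mean, and define

$$u(y)=E\sum_{0\le t<T_y}\{\psi(y+B_t)-\gamma\}.$$

Since $|h'|\le1$ and $ET<\infty$, optional stopping gives $u(0)=Eh(H)-\gamma ET=0$.

We claim that $u\ge0$. Put $W_t=B_t-\max_{0\le i\le t}B_i$. For $t<T_y$ we have $y+B_t\le W_t$, so

$$u(y)\ge E\sum_{t<T_y}\{\psi(W_t)-\gamma\}.$$

Now $T_y$ is a ladder epoch. The last sum thus consists of a stopping number of independent ladder cycles, each with mean $u(0)=0$. Wald's identity proves the claim.

Conditioning on the first step, and using $u(0)=0$, gives

$$Eu(\min(y+\xi,0))-u(y)=\gamma-\psi(y).$$

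Let $W^i$ be $B^i$ minus its running maximum, so that $W^i\le B^i$. A step of walk $i$ changes $h(B^i)+u(W^i)$ in conditional mean by $\psi(B^i)+\gamma-\psi(W^i)\le\gamma$. Hence $\sum_i\{h(B^i)+u(W^i)\}$, less $\gamma$ times the number of steps, is a supermartingale started at zero. Stop it at $\tau$ and use $u\ge0$. ∎

**Proposition 4.** *Put $\lambda=\log N$, $d=\lceil\lambda^2\rceil$ and $L=d^3$, and let $Q$ be the law of $L$ independent Bernoulli$(\theta)$ variables. For all large $N$ there are $\omega^1,\dots,\omega^N\in\{0,1\}^L$, each with at least $\theta L$ ones, with the following property. If a half-space $\mathcal H=\{\omega:\sum_iy_i\omega_i\le z\}$ has at most $d$ nonzero coefficients and $Q(\mathcal H)\ge e^{\sqrt\lambda}/N$, then $\omega^j\in\mathcal H$ for more than $d$ indices $j$.*

**Proof.** Draw the $\omega^j$ independently from $Q$ conditioned on having at least $\theta L$ ones. Given any $d$ coordinates, the conditioning event has $Q$-probability at least $P\{\mathrm{Bin}(L-d,\theta)\ge\theta L\}$. This tends to $1/2$ because $d=o(\sqrt L)$.

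For large $N$, the number of indices with $\omega^j\in\mathcal H$ is therefore binomial with mean at least $e^{\sqrt\lambda}/3\ge2d$. By the Chernoff bound, it is at most $d$ with probability at most $\exp(-e^{\sqrt\lambda}/24)$.

At most $2^{d^2+1}$ subsets of $\{0,1\}^d$ are cut out by half-spaces (Cover (1965)). So there are at most $L^d2^{d^2+1}=\exp\{O(\lambda^4)\}$ sets $\mathcal H$, and a union bound completes the proof. ∎

**Proof of Theorem 3.2.** Take $b=\beta$ in the notation above. The idea, as in the random energy model of Derrida (1981), is that a large group of rivals contains a member that the data favor to an extent determined by the size of the group.

*The order.* For each $b'<\beta$ we have $\pi_0(j_i)\ge i^{-1/b'}$ infinitely often, since otherwise the tail index would be at most $b'$. Take the states with ranks in $(i_m/2,i_m]$ for a suitable rapidly increasing sequence $i_m$. This gives disjoint sets $J_1,J_2,\dots\subset S\setminus\{s\}$ that leave infinitely many states unused, with sizes $N_m\to\infty$ and

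$$\min_{j\in J_m}\pi_0(j)\ge N_m^{-1/\beta-o(1)}.\tag{8}$$

We take every $N_m$ large enough for Proposition 4, and attach its vectors $\omega^j\in\{0,1\}^{L_m}$ to the states $j\in J_m$.

Call one unused state other than $s$ by the name $\hat0$. Let $I$ be the set of remaining unused states other than $s$. Identify $I$ with the countably infinite set of sequences $e=(e(1),e(2),\dots)$ having $e(m)\in\{1,\dots,L_m\}$ for all $m$ and $e(m)=1$ for all but finitely many $m$. The strict order relations are exactly these:

- $\hat0$ is below every other state;
- $s$ is below every state of every $J_m$;
- $e\in I$ is below $j\in J_m$ when $\omega^j_{e(m)}=1$.

For a finitely supported $w$ on $U=\bigcup_mJ_m$, choose the relevant coordinates $e(m)$ uniformly at random. Then $w(\uparrow e)$ has mean at least $\theta$. By approximation, $\theta(s)\ge\theta$.

It now suffices to prove that $\alpha^*(s)\le\phi_s(\gamma)$. For then Theorems 2.2 and 3.1 give

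$$\phi_s(\gamma)\ge\alpha^*(s)\ge v_\beta(s)\ge\phi_s(\gamma_\beta(\theta(s)))\ge\phi_s(\gamma),$$

and strict monotonicity forces $\theta(s)=\theta$. By Theorem 2.1, we need only consider a rule with $\alpha\ge a>0$ a.s. and show that $a\le\phi_s(\gamma)$.

*A stopping time.* Fix $0<\delta<1/2$ and a large $m$. Let $N=N_m$, with $\lambda$, $d$, $L$ and $Q$ as in Proposition 4. Terms $o(\lambda)$ below are nonrandom and refer to $m\to\infty$.

Let $B^i(n)$ be the sum of $\log(g/f)(X_t)$ over those $t\le n$ with $e_t\in I$ and $e_t(m)=i$. If $j\in J_m$ has not itself been used as an experiment by time $n$, then

$$Z_j(n)=\sum_i\omega_i^jB^i(n).\tag{9}$$

Put $\Gamma_n=\sum_ih(B^i(n))$, and define a probability $Q_n$ on $\{0,1\}^L$ by

$$\log\frac{dQ_n}{dQ}(\omega)=\beta\Big(\Gamma_n-\sum_i\omega_iB^i(n)\Big).\tag{10}$$

Under $Q_n$ the coordinates are independent Bernoulli variables with parameters $\theta_{B^i(n)}$.

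The mean $D_n$ of (10) under $Q_n$ is a sum of Kullback-Leibler numbers, one for each coordinate. Each lies in $[0,\kappa]$, where $\kappa=-\log\min(\theta,1-\theta)\ge\log2$. Thus $D_0=0$ and $|D_{n+1}-D_n|\le\kappa$. The variance of (10) under $Q_n$ is at most $\kappa'n$ for a constant $\kappa'>0$, because $y^2\theta_y(1-\theta_y)$ is bounded and at most $n$ of the $B^i(n)$ are nonzero.

Let $\tau$ be the first $n$ with $D_n\ge(1-\delta)\lambda$, or $\lceil\lambda/\delta\rceil$ if that comes earlier. In either case,

$$\frac\lambda{2\kappa}\le\tau\le\lceil\lambda/\delta\rceil,\qquad D_\tau\le(1-\delta)\lambda+\kappa,\qquad\lambda-D_\tau\le2\kappa\delta\tau.\tag{11}$$

*A favored rival.* Put $\zeta=(2\kappa'\lceil\lambda/\delta\rceil)^{1/2}$. By Chebyshev's inequality, (10) at time $\tau$ lies within $\zeta$ of $D_\tau$ with $Q_\tau$-probability at least $1/2$. The half-space $\mathcal H$ on which (10) is at least $D_\tau-\zeta$ therefore satisfies, for large $m$,

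$$Q(\mathcal H)\ge\tfrac12e^{-D_\tau-\zeta}\ge e^{\sqrt\lambda}/N.$$

It has at most $\tau\le d$ nonzero coefficients. By Proposition 4, it contains $\omega^j$ for some $j\in J_m$ not yet used as an experiment. For this $j$, (9) and (10) give $Z_j(\tau)\le\Gamma_\tau-(D_\tau-\zeta)/\beta$. Since $O_\tau\ge\pi_0(j)e^{-Z_j(\tau)}$, (8) and (11) give

$$-\log O_\tau\le\Gamma_\tau+2\kappa\delta\tau/\beta+o(\lambda).\tag{12}$$

*Conclusion.* Let $\nu_s$ count the uses of experiment $s$ up to time $\tau$. Proposition 3 gives $E\Gamma_\tau\le\gamma E(\tau-\nu_s)$. Only experiment $s$ distinguishes $\hat0$ from $s$, so

$$E(-\log O_\tau)\le EZ_{\hat0}(\tau)-\log\pi_0(\hat0)=K_fE\nu_s-\log\pi_0(\hat0).$$

Average this inequality and the expectation of (12), with weights $\gamma/(\gamma+K_f)$ and $K_f/(\gamma+K_f)$. The terms in $\nu_s$ cancel, leaving

$$E(-\log O_\tau)\le\{\phi_s(\gamma)+2\kappa\delta/\beta\}E\tau+o(\lambda).$$

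On the other hand, let $0<a'<a$. With probability tending to one, $-\log O_n\ge a'n$ for all $n\ge\lambda/(2\kappa)$. Also $E(\log O_\tau)^+\le EO_\tau=O_0$. By (11),

$$E(-\log O_\tau)\ge a'E\tau-o(\lambda).$$

Divide by $E\tau\ge\lambda/(2\kappa)$. Letting $m\to\infty$, then $a'\uparrow a$ and $\delta\downarrow0$, gives $a\le\phi_s(\gamma)$. ∎

**Proof of Theorem 3.3.** Write $\theta=\theta(s)$. We first establish the following property whenever $\theta>0$.

(P) For each $\epsilon>0$ there is an $r$ such that, for every finite $F\subset U$, there are experiments $e_1,\dots,e_r\not\le s$, repetitions allowed, with each $j\in F$ above or equal to at least $(\theta-\epsilon)r$ of them.

In case (a), consider states of $U$ whose pairwise meets equal $s$. No $e\not\le s$ lies below two of them, so $\theta\le1/c(s)$. This settles the value of $\theta$ if $c(s)=\infty$. Otherwise, given $F$, form all meets of nonempty subsets of $F$ and discard $s$. The minimal elements of the resulting set have pairwise meets $s$, so there are at most $c(s)$ of them. Every member of $F$ lies above or equals one of them. Taking $F$ to carry nearly all of a given $w$ shows that $\theta\ge1/c(s)$, and (P) holds with $r=c(s)$.

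In case (b), only finitely many sets $F\cap\uparrow e$ occur. The minimax theorem gives a finitely supported probability $p$ on $\{e:e\not\le s\}$ with $p(\downarrow j)\ge\theta$ for all $j\in F$. By the theorem of Vapnik and Chervonenkis (1971), there is an $r$, depending only on $\epsilon$ and the dimension, such that some sample of size $r$ from $p$ has empirical distribution within $\epsilon$ of $p$ on every $\downarrow j$. This is (P).

If $\theta=0$, then $0\le v_1\le v_0=0$. Otherwise fix $\epsilon<\min(\theta,K_g)$. Given $w$ on $U$ and $k$, choose a finite $F$ with $w(U\setminus F)\le e^{-kK_g}$, and cycle through the experiments in (P). With probability tending to one, uniformly in $w$, each of the $r$ positions in the cycle accumulates a sum of $\log(g/f)$ of at least $k(K_g-\epsilon)/r$. Then $Z_j(k)\ge0$ on $U$ and $Z_j(k)\ge k(\theta-\epsilon)(K_g-\epsilon)$ on $F$. Hence

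$$\Psi_1(w,Z(k))\ge k(\theta-\epsilon)(K_g-\epsilon)-\log2.$$

Proposition 2 gives $v_1\ge\phi_s(\theta K_g)=v_0$, and Theorem 2.2 completes the proof. ∎

The proof of Theorem 4.1 needs a continuity property. We return to the general model of Section 2.

**Proposition 5.** *For fixed $k$ and $0\le\beta<1$, $G_k(b,s)\to G_k(\beta,s)$ as $b\downarrow\beta$.*

**Proof.** Fix $w$, a rule, and $M>0$. Put

$$z_j=\min(Z_j(k),kM),\qquad y_j=kM-z_j\ge0,\qquad\Lambda(b)=\log\sum_jw_je^{by_j}.$$

Then $\Psi_b(w,z)=kM-\Lambda(b)/b$ for $b>0$, and $Ee^{\Lambda(1)}\le A=1+e^{kM}$.

Apply (6), with $\tilde w_j\propto w_je^{\beta y_j}$, and note that $\tilde w_j\le w_j$ whenever $y_j=0$. This gives

$$\Psi_\beta(w,Z(k))-\Psi_\beta(w,z)\le\sum_j\tilde w_j(Z_j(k)-z_j)\le\sum_jw_j(Z_j(k)-kM)^+.$$

By (5), the right side has mean at most $k\rho(M)$.

If $\beta>0$, then $\Lambda$, being convex and nonnegative, satisfies

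$$\frac{\Lambda(b)}b\le\frac{\Lambda(\beta)}\beta+\frac{b-\beta}{\beta(1-\beta)}\Lambda(1).$$

If $\beta=0$, the inequality $e^{by}\le1+by+b^2e^y$ for $y\ge0$ gives $\Lambda(b)/b\le\sum_jw_jy_j+be^{\Lambda(1)}$. In both cases,

$$E\{\Psi_\beta(w,z)-\Psi_b(w,z)\}\le C(b-\beta),$$

with $C$ depending only on $A$ and $\beta$.

Since $\Psi_b(w,Z(k))\ge\Psi_b(w,z)$, we conclude that $0\le G_k(\beta,s)-G_k(b,s)\le k\rho(M)+C(b-\beta)$. Let $b\downarrow\beta$ and then $M\to\infty$. ∎

**Proof of Theorem 4.1.** We first treat measurability. Fix $\hat s$, $k$, $b>0$ and $\sigma$. The function $\min(-b^{-1}\log x,M)$ is Lipschitz on $[0,\infty)$, and $Ee^{-bZ_j(k)}\le1$. So $w\mapsto E^\sigma\min(\Psi_b(w,Z(k)),M)$ is continuous in the $\ell^1$ norm, and its increasing limit as $M\to\infty$ is lower semicontinuous. The vectors $w$ for which $\sigma$ meets the requirement of step 3 thus form an open set. These sets cover the separable space $\mathcal W_{\hat s}$. Take a countable subcover and use the first suitable $\sigma$.

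Now let $s$ be the true state. By Proposition 1, $\hat s=s$ in all sufficiently late blocks. Let block $r$ have length $k_r$ and end at stage $n_r\ge r$, with $n_0=0$. Define

$$V_b(n)=\Big(\sum_{j\ne s}q(j)e^{-bZ_j(n)}\Big)^{1/b}.$$

This is nondecreasing in $b$, and $V_b(0)\le1$. Since $1/b\ge1$,

$$\pi_0(s)O_n\le C(b)\sum_{j\ne s}\big(q(j)e^{-bZ_j(n)}\big)^{1/b}\le C(b)V_b(n).\tag{13}$$

Let $w^r\in\mathcal W_s$ be proportional to $q(j)e^{-b_rZ_j(n_{r-1})}$, and put $Y_r=\Psi_{b_r}(w^r,Z(n_r)-Z(n_{r-1}))$. Then $V_{b_r}(n_r)=V_{b_r}(n_{r-1})e^{-Y_r}$. Because $b_r$ is nonincreasing, induction gives

$$V_{b_r}(n_r)\le\exp\Big(-\sum_{i\le r}Y_i\Big).\tag{14}$$

Write $E_r$ for expectation given the data before block $r$. By (4), $E_rY_r\ge0$ always. If $r$ is not a square and $\hat s=s$, then $w^r$ is the vector used in step 1, so $E_rY_r\ge G_{k_r}(b_r,s)-1/r$. By step 2 and Proposition 5, this is at least $k_r(v_\beta(s)-o(1))$. (If $\beta=1$, then $b_r=1$ and Proposition 5 is not needed.) Square blocks account for at most $\sqrt r$ of the first $n_r$ stages. Hence a.s.

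$$\sum_{i\le r}E_iY_i\ge n_rv_\beta(s)-o(n_r).$$

Put $Y_r'=\min(Y_r,k_rr^{1/8})$. By (5), $E_rY_r'\ge E_rY_r-k_r\rho(r^{1/8})$. By (4), $E_r(Y_r')^2\le r^{1/2}+2$. The strong law for martingales gives $\sum_{i\le r}(Y_i'-E_iY_i')=o(r)$ a.s. Together with (A2), this yields

$$\sum_{i\le r}Y_i\ge n_rv_\beta(s)-o(n_r)\quad\text{a.s.}$$

From (13), (14) and $C(b_r)\le e^{o(r)}$, we obtain $O_{n_r}\le\exp\{-n_rv_\beta(s)+o(n_r)\}$ a.s.

Finally, the maximal inequality for positive martingales gives $P(\sup_{n\ge n_r}O_n>r^2O_{n_r})\le r^{-2}$. By the Borel-Cantelli lemma, and since $n_{r+1}/n_r\to1$, the bound extends to all $n$. Thus $\alpha\ge v_\beta(s)$ a.s. ∎
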